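# Dimension-Free Private Mean Estimation is Possible Without the Variances, If They Decay Fast Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the mean of a Gaussian with unknown diagonal covariance can be estimated under differential privacy with Euclidean error and sample size that do not depend on the ambient dimension $d$ at all. Recent lower bounds rule this out for a polynomially decaying spectrum. We show that it becomes possible well before the covariance has bounded rank, and we locate the threshold. If $\sigma_1,\dots,\sigma_d$ are the standard deviations of the coordinates, then a bound on $\sum_j F(\sigma_j)$ gives a dimension-free guarantee when $F$ is

$$F_*(\sigma)=\Big(\log\tfrac1\sigma\cdot\log\log\tfrac1\sigma\cdot\log\log\log\tfrac1\sigma\cdots\Big)^{-2},$$

and gives none when $F=o(F_*)$. For example, if the $j$-th largest standard deviation is at most $\exp(1-j^\gamma)$ and the order of the coordinates is unknown, then dimension-free estimation is possible exactly when $\gamma\ge 1/2$. These results follow from upper and lower bounds for general $F$ that lose no factor depending on $d$. We also give a single efficient estimator that needs no prior information and attains the known-covariance error at a sample size that depends only on the spectrum.

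## 1 Introduction

Differential privacy (DP) [DMNS06] limits what the output of a statistical procedure can reveal about any one record. Its cost in accuracy typically grows with the dimension of the data. In many high-dimensional datasets, however, most coordinates barely vary, and a non-private estimator pays almost nothing for those coordinates. It is natural to ask when a private estimator can do the same, particularly when it is not told which coordinates they are.

**Gaussian mean estimation.** We are given $n$ independent samples from $\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$ and wish to estimate an arbitrary $\mu$ in Euclidean norm. When $\Sigma$ is known, Dagan et al. [DJYZZ24] show that the optimal private error is

$$\tilde\Theta\left(\sqrt{\frac{\operatorname{tr}\Sigma}{n}}+\frac{\operatorname{tr}(\Sigma^{1/2})}{\varepsilon n}\right),\tag{1}$$

which does not involve $d$. Gaucher, Linder, Smith, Ullman, and Zakynthinou [GLSUZ26a] show that this guarantee is unattainable when $\Sigma$ is unknown, even if it is diagonal. In their hard diagonal instance, the $j$-th largest standard deviation is roughly proportional to $1/j$. At the other extreme, if $\Sigma$ has bounded rank, then its range can be released exactly [SS21] and $d$ disappears again. This leaves a question: *how fast must the spectrum decay for dimension-free estimation to be possible without the covariance?*

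**Summary of our contributions.** We measure decay by a constraint $\sum_jF(\sigma_j)\le 1$, where $\sigma_j^2\le1$ are the eigenvalues of $\Sigma$. Say that $F_0$ is the *threshold* of a setting if the optimal error is bounded uniformly in $d$ (for large $n$) whenever $F=\Omega(F_0)$, and is unbounded in $d$ whenever $F=o(F_0)$ as $\sigma\to0$. Table 1 lists the thresholds. Three of them follow directly from earlier work. We determine the fourth.

| Setting | Threshold | Source |
|---|---|---|
| No privacy | $\sigma^2$ | Sample mean |
| Private, known covariance | $\sigma$ | [DJYZZ24] |
| Private, unknown diagonal covariance | $\big(\log\frac1\sigma\cdot\log\log\frac1\sigma\cdots\big)^{-2}$ | This work |
| Private, unknown general covariance | $1$ (bounded rank) | [SS21, GLSUZ26a] |

*Table 1: Thresholds for dimension-free estimation. The lower bound in the last row is [GLSUZ26a, Theorem 2.1], applied to a small multiple of a random projector.*

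### 1.1 Our results

**Definition 1.1 (Differential privacy [DMNS06]).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in O]\le e^\varepsilon\Pr[\mathcal A(X')\in O]+\delta$ for every measurable $O$ and all datasets $X,X'$ that differ in one record.

Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$. Logarithms are natural, and $c,C>0$ are absolute constants that may change between occurrences. We write $\sigma_j=\sqrt{\Sigma_{jj}}$ and $L=C\log^{5/2}(n/\delta)$ for a sufficiently large $C$. Sums of functions of $\sigma_j$ range over the $j$ with $\sigma_j>0$.

**A dimension-free estimator.** Let $\Pi(x)=1$ for $0<x\le e$, and $\Pi(x)=\log x\cdot\Pi(\log x)$ for $x>e$. Thus $\Pi(x)$ is the product of the iterated logarithms of $x$ that exceed $1$. For $\Sigma\ne0$, define

$$F_*(\sigma)=\frac1{\Pi(1/\sigma)^2},\qquad \mathrm{rk}_*(\Sigma)=\sum_jF_*\!\left(\frac{\sigma_j}{\sqrt{\operatorname{tr}\Sigma}}\right).$$

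For diagonal $\Sigma$ we have $1\le\mathrm{rk}_*(\Sigma)\le\operatorname{rank}\Sigma$, and $\mathrm{rk}_*$ can stay bounded for full-rank matrices as $d\to\infty$.

> **Theorem 2.1.** *There is an $(\varepsilon,\delta)$-DP estimator that is given no information about $\mu$ or $\Sigma$ and attains the error (1), up to a factor $L$, for every diagonal $\Sigma\neq0$ with $n\ge L^2\sqrt{\mathrm{rk}_*(\Sigma)}/\varepsilon$.*

The corresponding guarantees in [ALNP24, DJYZZ24] require $n\gtrsim\sqrt d/\varepsilon$. To our knowledge, every earlier guarantee for an unknown covariance of unbounded rank depends on $d$, through either the error or the sample size.

**The optimal error of a spectral class.** To show that $F_*$ cannot be improved, we determine the optimal error for general $F$.

**Definition 1.2 (Spectral classes and risk).** A function $F:(0,\infty)\to(0,\infty)$ is *regular* if $F(\sigma)$ is nondecreasing and $F(\sigma)/\sigma^2$ is nonincreasing. For regular $F$ with $F(1)\le1$, let $\mathcal C(F,d)$ be the set of diagonal $d\times d$ covariances with all $\sigma_j\le1$ and $\sum_jF(\sigma_j)\le1$. The *risk* $\mathfrak R_{\varepsilon,\delta}(F,d,n)$ is the infimum of those $\alpha$ for which some $(\varepsilon,\delta)$-DP algorithm $\mathcal A$ satisfies

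$$\Pr_{X\sim\mathcal N(\mu,\Sigma)^{\otimes n}}\big[\|\mathcal A(X)-\mu\|_2\le\alpha\big]\ge\tfrac34\qquad\text{for all }\mu\in\mathbb R^d,\ \Sigma\in\mathcal C(F,d).$$

Put $F_d=\max\{F,1/d\}$, which is also regular, and define

$$\Psi_d(\eta)=\sup\left\{\frac{a}{\sqrt{F_d(a)F_d(b)}}\ :\ 0<b\le a\le1,\ \ \int_b^a\sqrt{F_d(u)}\,\frac{du}u\le\eta\right\}.\tag{2}$$

> **Theorems 2.2 and 3.1.** *If $n\ge C\log(1/\delta)/\varepsilon$ and $\delta\le c\varepsilon^2/n$, then*
> $$\frac{c}{\sqrt{nF_d(1)}}+\frac{c}{\varepsilon n}\Psi_d\Big(\frac{c}{\varepsilon n}\Big)\ \le\ \mathfrak R_{\varepsilon,\delta}(F,d,n)\ \le\ \frac{C}{\sqrt{nF_d(1)}}+\frac{L}{\varepsilon n}\Psi_d\Big(\frac{L}{\varepsilon n}\Big).$$

The two sides agree up to a factor $\operatorname{polylog}(n/\delta)$ in the sample size, a gap that we do not close. Since this factor is independent of $d$, the bounds determine how the risk behaves as $d\to\infty$ with $n$ fixed.

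> **Theorem 4.1 (informal).** *If $F=\Omega(F_*)$, then the risk is bounded uniformly in $d$ once $n$ is large. If $F=o(F_*)$, then it tends to infinity with $d$ for every $n$. It is $\Omega(\sqrt d)$ if $\int_0^1\sqrt{F(\sigma)}\,d\sigma/\sigma$ converges, and $o(\sqrt d)$ otherwise.*

Just below the threshold, the sample complexity grows very slowly with $d$. Table 2 gives examples.

| Order of $F(\sigma)$ as $\sigma\to0$ | Samples needed for error at most $1$ |
|---|---|
| $(\log\frac1\sigma)^{-q}$, $\ q>2$ | $\tilde\Theta\big((\log d)^{q/2-1}\big)$ |
| $(\log\frac1\sigma)^{-2}(\log\log\frac1\sigma)^{-q}$, $\ q>2$ | $\tilde\Theta\big((\log\log d)^{q/2-1}\big)$ |
| $F_*(\sigma)/(\log^*\frac1\sigma)^2$ | $\tilde\Theta(\log^*d)$ |
| $F_*(\sigma)$ | $O(1)$ |

*Table 2: Sample complexity for $\varepsilon=1$ and $\delta=c/n$. Here $\tilde\Theta$ hides constants depending on $F$ and factors polylogarithmic in the displayed quantity.*

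**Private selection.** Our lower bound rests on a bound for selecting high-variance coordinates that holds for every i.i.d. prior on the variances (Theorem 3.3). For the inverse chi-squared prior, [GLSUZ26a, Theorem 3.4] shows that a private list containing a quarter of the top $k$ coordinates has length $\Omega(d/\log d)$ once $k\gtrsim n^2\log n+\log d$. We improve this to length $\Omega(d)$ once $k\gtrsim1+\varepsilon^2n^2$ (Corollary 3.7).

### 1.2 Our techniques

**Upper bound.** To shape its noise, an estimator needs a rough upper bound on each $\sigma_j$. One record moves an estimate of $\log\sigma_j$ by about $1/n$, however small $\sigma_j$ is. Releasing all of these estimates to constant accuracy therefore takes about $\sqrt d/\varepsilon$ samples. We instead release estimates of

$$\Phi(\sigma_j)=\int_1^{\sigma_j}\sqrt{F(u)}\,\frac{du}u .$$

One record moves the $j$-th of these by about $\sqrt{F(\sigma_j)}/n$. The whole vector then has Euclidean sensitivity about $1/n$ in every dimension, so noise of size $\eta\approx1/(\varepsilon n)$ per coordinate is enough.

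The tails of this noise matter. Gaussian noise would promote a small fraction of the tiny coordinates to the largest scale, and this alone would reintroduce $d$. We use bounded noise, and we prove a privacy guarantee for it that does not depend on the dimension.

The price of the transformation is that scales $b<a$ with $\Phi(a)-\Phi(b)\le\eta$ can be confused. Up to $1/F(b)$ coordinates of scale $b$ then receive the noise intended for $1/F(a)$ coordinates of scale $a$, which has size $a/(\varepsilon n\sqrt{F(a)})$ per coordinate. This gives (2).

Near the threshold, $1/\sqrt{F(b)}$ is roughly $\log(1/b)$. The error therefore stays bounded as long as $a$ is not confused with scales as small as $e^{-1/a}$. So $\Phi$ need only change by a constant per exponentiation, and we can take it to be a continuous version of $-\log^*(1/\sigma)$. The square of its derivative in $\log\sigma$ is $F_*$.

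**Lower bound.** Following [GLSUZ26a], we turn a mean estimator into a selection mechanism by listing the coordinates on which its error is large. We then use their weighted membership test with a new choice of weights. If the log standard deviations have intensity $\lambda$, we weight a coordinate at $\theta$ by $1/\lambda(\theta)$. Summed over the records, the expectation of the test telescopes to the difference between the selection rates at the two ends of an interval. On a fresh sample, its variance is at most a constant times $\int d\theta/\lambda(\theta)$.

This integral is the resistance of a wire with conductivity $\lambda$. A private mechanism must therefore treat two scales alike whenever the resistance between them is much smaller than $(\varepsilon n)^{-2}$. Under the budget $\int F\lambda\,d\theta\le1$, the resistance is minimized by $\lambda\propto F^{-1/2}$, where it equals $(\Phi(a)-\Phi(b))^2$. This matches the upper bound.

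### 1.3 Related work

**Private Gaussian mean estimation.** Estimators for unknown covariance with Mahalanobis error use at least $d$ samples [KLSU19, BGSUZ21]. For Euclidean error, FriendlyCore [TCKMS22] adds spherical noise and has privacy cost about $\sqrt{d\operatorname{tr}\Sigma}/(\varepsilon n)$. Rescaling the coordinates before adding noise is due to [ALNP24, DJYZZ24], and our final step is theirs. For unknown diagonal covariance, [DJYZZ24] learns about $n^2$ of the largest variances and treats the rest spherically. This multiplies the second term of (1) by about $1+\sqrt d/n$. What is new in our estimator is how it obtains the rescaling.

**Privately learning covariance structure.** Singhal and Steinke [SS21] and Tsfadia [Tsf24] recover low-dimensional subspaces under exact low rank or a large eigenvalue gap. We assume neither. Releasing the logarithm of a single scale parameter goes back to [DL09, KV18]. Our averaging step uses the weighting idea of [TCKMS22, AL22] together with propose-test-release [DL09]. Dagan and Kur [DK22] use bounded noise to answer many queries. We need a version calibrated to Euclidean sensitivity, which we prove in Appendix A.

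**Fingerprinting lower bounds.** We build on tracing attacks [BUV14, DSSUV15, CWZ23] and their application to selection [SU17]. Priors with atoms at the ends of an interval appear in [SU15]. From [GLSUZ26a] we take the reduction from selection, the form of the test, and the use of posterior independence to control its fluctuations. Their weight $\sigma_j$, before truncation, is essentially $1/\lambda$ for their prior. Lemma 3.5 is a variant of a coordinate-wise error bound from [GLSUZ26b], stated as [GLSUZ26a, Proposition 3.6]. We prove it here to obtain the dependence on $\varepsilon$.

**Iterated logarithms.** The function $\log^*$ also governs private threshold learning [BNSV15, ALMM19], where it is applied to the size of an ordered domain. Our arguments do not use those results. The product $\Pi$ is familiar from universal codes for the integers [Eli75].

## 2 Upper bound for mean estimation with unknown variances

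The results of this section use only the marginal variances, so we allow $\Sigma$ to be non-diagonal. When it is diagonal, $\sum_j\sigma_j=\operatorname{tr}(\Sigma^{1/2})$.

**Theorem 2.1 (Dimension-free estimator).** *There is an $(\varepsilon,\delta)$-DP algorithm $\mathcal A$ with the following property. For all $\mu$ and all $\Sigma\ne0$ with $n\ge L^2\sqrt{\mathrm{rk}_*(\Sigma)}/\varepsilon$, with probability at least $3/4$,*

$$\|\mathcal A(X)-\mu\|_2\le C\sqrt{\frac{\operatorname{tr}\Sigma}n}+\frac L{\varepsilon n}\sum_j\sigma_j .$$

**Theorem 2.2 (Upper bound for a spectral class).** *If $F$ is regular, $F(1)\le1$, and $n\ge C\log(1/\delta)/\varepsilon$, then*

$$\mathfrak R_{\varepsilon,\delta}(F,d,n)\le\frac C{\sqrt{nF_d(1)}}+\frac L{\varepsilon n}\Psi_d\Big(\frac L{\varepsilon n}\Big).$$

Both estimators first choose the relative noise variances $v_1,\dots,v_d$ privately.

**Definition 2.3 (Cost of a weight vector).** For $v\in(0,\infty)^d$, let

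$$\mathrm{cost}_\Sigma(v)=\Big(\sum_{j=1}^dv_j\Big)^{1/2}\Big(\sum_{j=1}^d\sigma_j^2/v_j\Big)^{1/2}.$$

Constant weights cost $\sqrt{d\operatorname{tr}\Sigma}$, while the ideal weights $v_j=\sigma_j$ cost $\sum_j\sigma_j$.

In the rest of the section, we assume $n\ge C\log(1/\delta)/\varepsilon$ and set $m=\lfloor n/5\rfloor$ and $\eta=L/(\varepsilon n)$. For smaller $n$, or if any step fails, the estimator outputs $0$. Our main technical result is the following.

**Theorem 2.4 (Private weights).** *Let $\kappa>0$, and let $G,V$ be regular functions with $\int_0^1\sqrt{G(u)}\,du/u=\infty$ and $V(0+)=0$. For $\sigma>0$, define $\sigma^+>\sigma$ by*

$$\int_\sigma^{\sigma^+}\sqrt{G(u)}\,\frac{du}u=\eta .$$

*There is an $(\varepsilon,\delta)$-DP algorithm on $2m$ samples such that, whenever $\sum_jG(\sigma_j)\le2$, with probability at least $0.95$ it outputs $v$ with*

$$\mathrm{cost}_\Sigma(v)^2\le C\log n\cdot\Big(\kappa+\sum_jV(\sigma_j^+)\Big)\cdot\sum_j\frac{\sigma_j^2}{V(\sigma_j)} .$$

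**Lemma 2.5 (From weights to mean estimation).** *For each $v\in(0,\infty)^d$ there is an $(\varepsilon,\delta)$-DP algorithm on $2m$ samples whose error, with probability at least $0.95$, is at most*

$$C\sqrt{\frac{\operatorname{tr}\Sigma}n}+\frac{C\log(n/\delta)}{\varepsilon n}\,\mathrm{cost}_\Sigma(v).$$

We now deduce the two theorems. Each step runs on its own part of the sample, so the combined algorithms are $(\varepsilon,\delta)$-DP.

*Proof of Theorem 2.2.* Take $G=F_d$, $\kappa=1$, and $V(\sigma)=\bar\sigma^2/G(\bar\sigma)$, where $\bar\sigma=\min\{\sigma,1\}$. These satisfy the hypotheses of Theorem 2.4. For $\Sigma\in\mathcal C(F,d)$,

$$\sum_j\frac{\sigma_j^2}{V(\sigma_j)}=\sum_jG(\sigma_j)\le2 .$$

The pair $a=\min\{\sigma_j^+,1\}$, $b=\sigma_j$ is feasible in (2), so $V(\sigma_j^+)\le\Psi_d(\eta)^2G(\sigma_j)$. Also $\Psi_d(\eta)\ge1/G(1)\ge1$. Theorem 2.4 therefore gives weights of cost at most $C\sqrt{\log n}\,\Psi_d(\eta)$.

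By regularity, $\sigma_j^2\le G(\sigma_j)/G(1)$, so $\operatorname{tr}\Sigma\le2/F_d(1)$. Lemma 2.5 completes the proof. ∎

*Proof of Theorem 2.1.* We use the properties of $F_*$ collected in Lemma B.1. Since $F_*(\sigma)\ge\sigma^2$ on $(0,1]$, we have $\mathrm{rk}_*(\Sigma)\ge1$, so the standing assumption on $n$ holds.

Apply Lemma A.1 to $m$ samples to obtain $s$ with $\operatorname{tr}\Sigma\le s^2\le C\operatorname{tr}\Sigma$. Set $\sigma_0=s/n^2$, and take

$$G(\sigma)=4\eta^2F_*(\sigma/\sigma_0),\qquad V(\sigma)=\sigma,\qquad\kappa=s .$$

These satisfy the hypotheses of Theorem 2.4 by Lemma B.1(1) and (3). By Lemma B.1(2) and the assumption on $n$,

$$\sum_jG(\sigma_j)\le4\eta^2(1+2\log n)^4\,\mathrm{rk}_*(\Sigma)\le\frac{4(1+2\log n)^4}{L^2}\le2 .$$

The integral of $\sqrt{F_*(u)}/u$ from $\sigma/\sigma_0$ to $\sigma^+/\sigma_0$ equals $1/2$. If $\sigma^+\ge\sigma_0$, then $\sigma^+=\sqrt e\,\sigma$, because $F_*=1$ on $[1/e,\infty)$. Otherwise, Lemma B.1(4) gives $\sigma^+\le C\sigma_0F_*(\sigma/\sigma_0)$. Using $\eta\ge1/n$ and $s\le C\sum_j\sigma_j$, we obtain

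$$\kappa+\sum_j\sigma_j^+\le s+2\sum_j\sigma_j+\frac{C\sigma_0}{\eta^2}\le C\sum_j\sigma_j .$$

Theorem 2.4 now gives weights of cost at most $C\sqrt{\log n}\sum_j\sigma_j$, and we apply Lemma 2.5. ∎

In the real-arithmetic model, this estimator uses $O(n^2d)$ operations, $O(d)$ noise samples, and $O(nd)$ evaluations of the function $\operatorname{slog}$ from Appendix B or its inverse, in addition to two private histograms.

### 2.1 Reduction to choosing weights

*Proof of Lemma 2.5.* Divide coordinate $j$ of each sample by $\sqrt{v_j}$. The rescaled covariance has trace $t=\sum_j\sigma_j^2/v_j$. Use $m$ samples and Lemma A.1 to obtain $\hat t\in[t,Ct]$.

With probability at least $0.99$, the other $m$ rescaled samples are pairwise within distance $r=C\sqrt{\hat t\log n}$. Apply Lemma A.2 to them, with spherical Gaussian noise of standard deviation $\tau=Cr\sqrt{\log(1/\delta)}/(\varepsilon n)$, and undo the rescaling. Privacy follows from Lemma A.2 and the standard guarantee for the Gaussian mechanism.

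If all steps succeed, the output is the mean of $m$ samples plus noise of expected squared norm $\tau^2\sum_jv_j$. The sample mean has expected squared error $\operatorname{tr}\Sigma/m$. Apply Markov's inequality to each of these two terms. There are five failure events in all, each of probability at most $0.01$. ∎

### 2.2 Private weights

*Proof of Theorem 2.4.* The function $\Phi(\sigma)=\int_1^\sigma\sqrt{G(u)}\,du/u$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. In particular, $\rho^+\to0$ as $\rho\to0$. Fix $\rho>0$ with $dV(\rho^+)\le\kappa$. The algorithm is as follows.

> 1. For $i\in[m]$, let $z_i=(x_{2i}-x_{2i-1})/\sqrt2$, and define $f_i\in\mathbb R^d$ by $f_{ij}=\Phi(\max\{|z_{ij}|,\rho\})$.
> 2. Apply Lemma A.2 to $f_1,\dots,f_m$ with radius $r=C\log n$ and noise $\frac\eta2\xi$, where $\xi\in[-1,1]^d$ is given by Lemma A.3. Call the result $\hat f$.
> 3. Let $\hat\sigma_j=\Phi^{-1}(\hat f_j+\eta/2)$, and output $v_j=V(\hat\sigma_j)$.

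**Privacy.** Changing one sample changes one $f_i$. By Lemma A.3, the noise $\frac\eta2\xi$ hides shifts of norm $c\eta\varepsilon/\log^{3/2}(1/\delta)$. By the choice of $L$, this is at least $28r/m$, as Lemma A.2 requires.

**The vectors $f_i$ are close together.** For $\sigma_j>0$, write $z_{ij}=\sigma_jg_{ij}$ with $g_{ij}$ standard normal. Regularity of $G$ gives

$$|\Phi(\sigma|g|)-\Phi(\sigma)|\le\sqrt{G(\sigma)}\,\zeta(g),\qquad\text{where }\zeta(g)=\max\{|g|-1,\ \log(1/|g|)\}.$$

Let $f^0_j=\Phi(\max\{\sigma_j,\rho\})$. Taking a maximum with $\Phi(\rho)$ cannot increase a difference, and coordinates with $\sigma_j=0$ have $f_{ij}=f_j^0$. Hence

$$\|f_i-f^0\|_2^2\le\sum_jG(\sigma_j)\,\zeta(g_{ij})^2 .$$

The variable $\zeta(g)$ has exponential tails, so its $q$-th moment is at most $(Cq)^q$. Since $\sum_jG(\sigma_j)\le2$, Minkowski's inequality gives $\mathbb E\|f_i-f^0\|_2^q\le(Cq)^q$ for $q\ge2$. Take $q=2+\log n$. By Markov's inequality and a union bound, all the $f_i$ lie within $r/2$ of $f^0$ with probability at least $0.99$. Therefore, with probability at least $0.98$,

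$$\frac1m\sum_if_{ij}\ \le\ \Phi(\hat\sigma_j)\ \le\ \frac1m\sum_if_{ij}+\eta\qquad\text{for every }j\in[d].\tag{3}$$

No union bound over $j$ is needed, because the noise is bounded.

**Bounding the cost.** For $\sigma_j>0$, let

$$\Gamma_j=\max\Big\{1,\max_i|g_{ij}|\Big\},\qquad\gamma_j=\min\Big\{1,\prod_i|g_{ij}|^{1/m}\Big\},$$

and put $\Gamma_j=1$ when $\sigma_j=0$. Then $\mathbb E\Gamma_j^2\le C\log n$. For $m\ge4$, Jensen's inequality gives

$$\mathbb E\gamma_j^{-2}\le1+\big(\mathbb E|g|^{-2/m}\big)^m\le1+\big(\mathbb E|g|^{-1/2}\big)^4\le C .$$

Since $G$ is nondecreasing, $\theta\mapsto\Phi(e^\theta)$ is convex. The left inequality in (3) thus implies $\hat\sigma_j\ge\gamma_j\sigma_j$. Convexity also gives $(\Gamma\sigma)^+\le\Gamma\sigma^+$ for $\Gamma\ge1$, so the right inequality implies $\hat\sigma_j\le\Gamma_j\,(\max\{\sigma_j,\rho\})^+$. By regularity of $V$, whenever (3) holds,

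$$\sum_{j=1}^dv_j\le\sum_{j=1}^d\Gamma_j^2\,V\big((\max\{\sigma_j,\rho\})^+\big),\qquad\sum_j\frac{\sigma_j^2}{v_j}\le\sum_j\gamma_j^{-2}\,\frac{\sigma_j^2}{V(\sigma_j)} .$$

The right-hand sides have expectations at most $C\log n\,(\kappa+\sum_jV(\sigma_j^+))$ and $C\sum_j\sigma_j^2/V(\sigma_j)$, respectively. Each exceeds $100$ times its expectation with probability at most $0.01$. ∎

## 3 Lower bound for mean estimation with unknown variances

**Theorem 3.1 (Lower bound for a spectral class).** *There is $c>0$ such that, if $F$ is regular, $F(1)\le1$, $\varepsilon n\ge1$, and $\delta\le c\varepsilon^2/n$, then*

$$\mathfrak R_{\varepsilon,\delta}(F,d,n)\ge\frac c{\sqrt{nF_d(1)}}+\frac c{\varepsilon n}\Psi_d\Big(\frac c{\varepsilon n}\Big).$$

The proof is a reduction from the following selection problem.

**Definition 3.2 (Selection rate and resistance).** Let $\theta_1,\dots,\theta_d$ be i.i.d. real random variables, and let $\Sigma$ be diagonal with $\sigma_j=e^{\theta_j}$. The *intensity* of this prior is the measure $\nu(H)=d\Pr[\theta_1\in H]$. Let $\lambda$ be the density of its absolutely continuous part. The *resistance* of a compact interval $I$ is

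$$\mathrm{Res}(I)=\int_I\frac{d\theta}{\lambda(\theta)} .$$

A *selection mechanism* maps $X\sim\mathcal N(0,\Sigma)^{\otimes n}$ to a set $S\subseteq[d]$. Its *selection rate* on $H$ is $p(H)=\mathbb E|\{j\in S:\theta_j\in H\}|/\nu(H)$.

**Theorem 3.3 (Lower bound for private selection).** *Let $\delta\le\varepsilon^2/n$, and let $H_0,H_1$ be Borel subsets of a compact interval $I$ with $\nu(H_0),\nu(H_1)\ge1$. Every $(\varepsilon,\delta)$-DP selection mechanism satisfies*

$$p(H_1)-p(H_0)\le16\,\varepsilon n\sqrt{\mathrm{Res}(I)}+12\sqrt{n\delta}.$$

In the next two lemmas, $\mathcal A$ is an $(\varepsilon,\delta)$-DP mean estimator and $\delta\le c\varepsilon^2/n$.

**Lemma 3.4 (From mean estimation to selection).** *Suppose that $K=\nu(\{\log a\})\ge100$. Suppose also that, for every $\mu$, the error of $\mathcal A$ is at most $\alpha$ with probability at least $0.7$ over the prior, the data, and its coins. Then there is an $(\varepsilon,\delta)$-DP selection mechanism with $p(\{\log a\})\ge1/2$ that always selects at most $(200\alpha\varepsilon n/a)^2/K$ coordinates.*

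**Lemma 3.5 (Coordinate-wise error).** *Let $\Sigma$ be diagonal with exactly $k$ standard deviations equal to $a>0$. Let $\tau>0$, $\mu\sim\mathcal N(0,(100\tau)^2I_d)$, and $X\sim\mathcal N(\mu,\Sigma)^{\otimes n}$. Then*

$$\mathbb E\,\big|\{j:\sigma_j=a,\ |\mathcal A(X)_j-\mu_j|<\tau\}\big|\le11\,\varepsilon n\tau\sqrt k/a+0.02k .$$

*Proof of Theorem 3.1.* The class contains the covariance with $\lfloor1/F_d(1)\rfloor$ unit variances and all other variances zero. The standard non-private lower bound for this covariance gives the first term.

For the second term, write $G=F_d$. Fix $0<b\le a\le1$ such that $D=\int_b^a\sqrt{G(u)}\,du/u\le c/(\varepsilon n)$. Suppose that $\mathcal A$ has error at most $\alpha$ with probability at least $3/4$ throughout the class. It suffices to show that

$$\alpha=\Omega\left(\frac a{\varepsilon n\sqrt{G(a)G(b)}}\right).\tag{4}$$

**Case $b>a/2$.** Here $G(b)\ge G(a)/4$. Take $k=\lfloor1/G(a)\rfloor$ standard deviations equal to $a$ and the rest zero. This covariance lies in the class. Apply Lemma 3.5 with $\tau=a\sqrt k/(200\varepsilon n)$. In expectation, at most $0.1k$ of the $k$ coordinates have error below $\tau$. So with probability at least $0.8$, at least half of them have error at least $\tau$. Hence $\alpha\ge\tau\sqrt{k/2}$, which gives (4).

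**Case $b\le a/2$.** Regularity gives $\sqrt{G(u)}\ge\sqrt{G(a)}\,u/a$ for $u\le a$. Thus $D\ge\sqrt{G(a)}/2$, and so $G(b)\le G(a)\le4c^2$. Let $d'=\lfloor1/(100G(b))\rfloor$. For small $c$, we have $1/(200G(b))\le d'\le d$. Fix all but the first $d'$ coordinates to zero, and regard $\mathcal A$ as an estimator in dimension $d'$. Draw each $\theta_j=\log\sigma_j$ independently from the law with

- mass $G(b)/(3G(a))$ at $\log a$;
- density $G(b)\big/\big(3D\sqrt{G(e^\theta)}\big)$ on $(\log b,\log a)$;
- the remaining mass at $\log b$.

Since $G(b)/\sqrt G\le\sqrt G$ on $[b,a]$, the continuous part has mass at most $1/3$. The atom at $\log b$ therefore has mass at least $1/3$.

Each of the first two parts contributes $G(b)/3$ to $\mathbb EG(\sigma_j)$, so $\mathbb E\sum_jF(\sigma_j)\le\frac53d'G(b)\le\frac1{60}$. By Markov's inequality, the covariance lies in the class with probability at least $59/60$. Hence $\mathcal A$ has error at most $\alpha$ with probability at least $0.7$. Moreover,

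$$K=\nu(\{\log a\})=\frac{d'G(b)}{3G(a)}\ge\frac1{600G(a)}\ge100,\qquad\mathrm{Res}([\log b,\log a])=\frac{3D^2}{d'G(b)}\le600D^2 .$$

Apply Theorem 3.3 to the mechanism from Lemma 3.4, with $H_1=\{\log a\}$ and $H_0=\{\log b\}$. For small $c$, it gives $p(H_0)\ge1/4$. The mechanism thus selects at least $d'/12$ coordinates in expectation, and so

$$\frac{(200\alpha\varepsilon n/a)^2}K\ge\frac{d'}{12}.$$

Substituting the lower bounds on $K$ and $d'$ gives (4). ∎

The rest of the section proves the three ingredients. Section 3.1 gives a tracing inequality, which Section 3.2 applies to the mean and Section 3.3 applies to the variances.

### 3.1 A tracing inequality

A test that sums over $d$ coordinates may be very large on an event of probability $\delta$. The next lemma controls this event without any condition relating $\delta$ to $d$. For a real random variable $U$, write $\|U\|=(\mathbb EU^2)^{1/2}$.

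Let $\theta_1,\dots,\theta_d$ be independent parameters. Given these parameters, let the entries $x_{ij}\sim P_{j,\theta_j}$ of $X$ be independent. Let $Y$ be the output of an $(\varepsilon,\delta)$-DP algorithm on $X$. Fix functions $h_j(\theta,y)\in[-1,1]$ and $\psi_j(\theta,x)$ with $\mathbb E_{x\sim P_{j,\theta}}\psi_j(\theta,x)=0$, and define

$$A_j=h_j(\theta_j,Y)\sum_{i=1}^n\psi_j(\theta_j,x_{ij}),\qquad R=\sum_j\mathbb E\,\psi_j(\theta_j,x_{1j})^2 .$$

**Lemma 3.6 (Tracing).** *Let $\delta\le\varepsilon^2/n$ and $R<\infty$. Suppose that each $B_j$ is a square-integrable function of $(\theta_j,Y)$ with $\mathbb E[B_j\mid X,Y]=\mathbb E[A_j\mid X,Y]$. Then*

$$\mathbb E\sum_jB_j\le11\,\varepsilon n\sqrt R+4\sqrt{n\delta}\ \Big\|\sum_j|B_j|\Big\| .$$

*Proof.* Define the test $T(z)=\sum_jh_j(\theta_j,Y)\psi_j(\theta_j,z_j)$. Let $T_i=T(x_i)$, and let $T_0=T(z)$ for a fresh sample $z$. Put $W=\sum_{i=1}^nT_i=\sum_jA_j$ and $\bar B=\sum_j|B_j|$. Note that $\mathbb EW=\mathbb E\sum_jB_j$.

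**Second moment of $W$.** Given $(X,Y)$, the $\theta_j$ are independent. The differences $A_j-B_j$ are therefore conditionally independent with mean zero. Since $\sum_j\mathbb EA_j^2\le nR$ and $\sum_jB_j^2\le\bar B^2$,

$$\|W\|\le\|\bar B\|+\Big(\sum_j\mathbb E(A_j-B_j)^2\Big)^{1/2}\le\sqrt{nR}+2\|\bar B\| .$$

**OUT case.** We have $\mathbb ET_0=0$ and $\mathbb ET_0^2\le R$. We may assume $R>0$. Let $t=\sqrt{R/\delta}$ and $\bar T_i=T_i\mathbb 1[|T_i|\le t]$. Then $|\mathbb E\bar T_0|\le R/t=\sqrt{R\delta}$ and $\Pr[|T_0|>t]\le\delta$.

**IN case.** Exchanging $x_i$ with $z$ shows that $T_i$ and $T_0$ are $(\varepsilon,\delta)$-indistinguishable. Integrating the tails of the positive and negative parts of $\bar T_i$ separately gives

$$\mathbb E\bar T_i\le\mathbb E\bar T_0+2\varepsilon\,\mathbb E|\bar T_0|+2t\delta\le(2\varepsilon+3\sqrt\delta)\sqrt R .$$

Similarly, $\mathbb E\bar T_i^2\le eR+t^2\delta\le4R$ and $\Pr[|T_i|>t]\le4\delta$.

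**Removing the truncation.** The variables $W$ and $\sum_{i=1}^n\bar T_i$ agree outside an event of probability at most $4n\delta$. By Cauchy–Schwarz,

$$\mathbb EW\le n(2\varepsilon+3\sqrt\delta)\sqrt R+2\sqrt{n\delta}\,\big(\|W\|+2n\sqrt R\big)\le n\big(2\varepsilon+9\sqrt{n\delta}\big)\sqrt R+4\sqrt{n\delta}\,\|\bar B\| .$$

The claim follows because $\sqrt{n\delta}\le\varepsilon$. ∎

### 3.2 Reduction from selection

*Proof of Lemma 3.5.* Apply Lemma 3.6 with parameters $\mu_j$ and $Y=\mathcal A(X)$. For $j$ with $\sigma_j=a$, let $\psi_j=\tau(x-\mu_j)/a^2$, and let $h_j$ be $(Y_j-\mu_j)/\tau$ clipped to $[-1,1]$. For all other $j$, set $h_j=\psi_j=B_j=0$. Then $R=k\tau^2/a^2$.

Fix $j$ with $\sigma_j=a$. Let $\pi$ be the prior density of $\mu_j$, and let $\mathcal L$ be the likelihood of column $j$ as a function of $\mu_j$. Then $A_j=\tau h_j\mathcal L'/\mathcal L$, and the posterior is proportional to $\pi\mathcal L$. Integration by parts gives $\int\tau h_j\pi\mathcal L'=-\int(\tau h_j\pi)'\mathcal L$. We may therefore take

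$$B_j=\mathbb 1\big[|Y_j-\mu_j|<\tau\big]+\frac{\tau h_j\mu_j}{(100\tau)^2}.$$

The second term has norm at most $0.01$. By Lemma 3.6, the expected count is at most $11\varepsilon n\tau\sqrt k/a+(0.01+4.04\sqrt{n\delta})k$. This proves the claim when $c$ is small. ∎

*Proof of Lemma 3.4.* Let $\tau=a\sqrt K/(200\varepsilon n)$, and define the following mechanism.

> $\mathcal M(X)$: Draw $\mu\sim\mathcal N(0,(100\tau)^2I_d)$, add it to every sample, and let $y=\mathcal A(X+\mu)-\mu$. If $\|y\|_2\le\alpha$, return $S=\{j:|y_j|\ge\tau\}$. Otherwise return $\emptyset$.

For each fixed $\mu$, this is a post-processing of $\mathcal A$ on a translated dataset, so $\mathcal M$ is $(\varepsilon,\delta)$-DP. It selects at most $\alpha^2/\tau^2$ coordinates.

Let $N$ be the number of $j$ with $\sigma_j=a$. It has mean $K$ and variance at most $K$, so

$$\mathbb E\big[N\cdot\mathbb 1[\|y\|_2\le\alpha]\big]\ge0.7K-\sqrt K\ge0.6K .$$

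Apply Lemma 3.5 conditionally on $\Sigma$, and use $\mathbb E\sqrt N\le\sqrt K$. In expectation, at most $0.1K$ of these $N$ coordinates have $|y_j|<\tau$. Hence at least $K/2$ of them are selected in expectation. ∎

### 3.3 Private selection lower bound

*Proof of Theorem 3.3.* We may assume that $\mathrm{Res}(I)<\infty$. Define

$$\beta=\frac{\mathbb 1_{H_1}}{\nu(H_1)}-\frac{\mathbb 1_{H_0}}{\nu(H_0)},\qquad J(\theta)=\int_{(\theta,\infty)}\beta\,d\nu .$$

Then $\int\beta\,d\nu=0$ and $|J|\le1$. Let $w=J/\lambda$ on $I$, except on a Lebesgue-null set that contains the zeros of $\lambda$ in $I$ and carries the singular part of $\nu$. Let $w=0$ elsewhere. Apply Lemma 3.6 with

$$h_j=\mathbb 1[j\in S],\qquad\psi_j(\theta,x)=w(\theta)\big(x^2e^{-2\theta}-1\big),\qquad B_j=h_j\,\beta(\theta_j).$$

To check its hypothesis, let $\mathcal L(\theta)$ be the likelihood of column $j$, so that $\mathcal L'/\mathcal L=\sum_i(x_{ij}^2e^{-2\theta}-1)$. The posterior of $\theta_j$ is proportional to $\mathcal L\,d\nu$. By Fubini's theorem,

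$$\int w\,\mathcal L'\,d\nu=\int_IJ\,\mathcal L'\,d\theta=\int\beta(\theta)\big(\mathcal L(\theta)-\mathcal L(\min I)\big)\,d\nu(\theta)=\int\beta\,\mathcal L\,d\nu .$$

Thus $\mathbb E[A_j\mid X,S]=\mathbb E[B_j\mid X,S]$.

We have $\mathbb E\sum_jB_j=p(H_1)-p(H_0)$ and $R=2\int w^2\,d\nu\le2\,\mathrm{Res}(I)$. The number of $\theta_j$ in $H_i$ has second moment at most $\nu(H_i)^2+\nu(H_i)\le2\nu(H_i)^2$. Hence $\|\sum_j|B_j|\|\le2\sqrt2$, and Lemma 3.6 gives the result. ∎

We record the consequence for the prior of [GLSUZ26a], in which $\sigma_j=1/|g_j|$ for independent standard normals $g_j$. In their terminology, a *$(k,\ell)$-selection mechanism* always returns at most $\ell$ coordinates and, with probability at least $1/3$, includes at least $k/4$ of the $k$ coordinates of largest variance.

**Corollary 3.7.** *Let $\delta\le c\varepsilon^2/n$ and $C(1+\varepsilon^2n^2)\le k\le d/5$. Every $(\varepsilon,\delta)$-DP $(k,\ell)$-selection mechanism for this prior has $\ell\ge cd$.*

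*Proof.* For $\theta\ge0$, the intensity satisfies $0.48\,de^{-\theta}\le\lambda(\theta)\le0.8\,de^{-\theta}$. Take

$$H_0=[0,1],\qquad H_1=\Big[\log\frac d{5k},\ \log\frac{100d}k\Big],\qquad I=\Big[0,\ \log\frac{100d}k\Big].$$

Then $\nu(H_0)\ge0.3d$, $2k\le\nu(H_1)\le4k$, and $\mathrm{Res}(I)\le210/k$.

The expected number of $\theta_j$ above $\min H_1$ is at least $2.4k$. By Chebyshev's inequality, the top $k$ values all lie there except with probability at most $2/k$. The expected number above $\max H_1$ is at most $0.008k$. The mechanism therefore selects, in expectation, at least $(\frac13-\frac2k)\frac k4-0.008k\ge k/20$ coordinates in $H_1$.

So $p(H_1)\ge1/80$. Theorem 3.3 gives $p(H_0)\ge1/160$, and hence $\ell\ge\nu(H_0)/160$. ∎

## 4 The threshold for dimension-free estimation

Take $\varepsilon=1$ and $\delta=c/n$. By Theorems 2.2 and 3.1, the risk is bounded in $d$ for some $n$ if and only if $\sup_d\Psi_d(\eta)<\infty$ for some $\eta>0$. This criterion decides every regular $F$. The next theorem makes it explicit.

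**Theorem 4.1.** *Let $F$ be regular with $F(1)\le1$.*

1. *If $F\ge\beta F_*$ on $(0,1]$ for some $\beta>0$, and $n\ge2L/(\varepsilon\sqrt\beta)$, then for every $d$,*
$$\mathfrak R_{\varepsilon,\delta}(F,d,n)\le\frac C{\sqrt{\beta n}}+\frac{CL}{\beta\varepsilon n}.$$
2. *If $F(\sigma)/F_*(\sigma)\to0$ as $\sigma\to0$, then for every fixed $n$ and $\delta\le c/n$, the risk tends to infinity with $d$.*
3. *If $\int_0^1\sqrt{F(\sigma)}\,d\sigma/\sigma<\infty$, then for every fixed $n$ and $\delta\le c/n$, the risk is $\Omega(\sqrt d)$. If the integral diverges, then for every fixed $n\ge C\log(1/\delta)/\varepsilon$, the risk is $o(\sqrt d)$.*

*Proof.* For the lower bounds we may take $\varepsilon=1$, since decreasing $\varepsilon$ cannot decrease the risk.

(1) Here $\eta=L/(\varepsilon n)\le\sqrt\beta/2$, so every feasible pair in (2) satisfies $\int_b^a\sqrt{F_*(u)}\,du/u\le1/2$. By Lemma B.1(4),

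$$\frac a{\sqrt{F_d(a)F_d(b)}}\le\frac a{\beta F_*(b)}\le\frac C\beta .$$

Now apply Theorem 2.2.

(2) Let $b=e^{-1/a}$. By Lemma B.1(3), $\int_b^a\sqrt{F_*(u)}\,du/u=1$. For all sufficiently small $a$, it follows that $\int_b^a\sqrt{F(u)}\,du/u\le c/n$ and $F(b)\le F_*(b)\le a^2$. If $d\ge1/F(b)$, then $F_d=F$ on $[b,a]$, so $\Psi_d(c/n)\ge1/\sqrt{F(a)}$. This tends to infinity as $a\to0$. Now apply Theorem 3.1.

(3) Suppose that the integral converges. Fix $a$ with $\int_0^a\sqrt{F(u)}\,du/u\le c/n$. Regular functions are continuous, and here $F(0+)=0$. So for large $d$ there is $b\le a$ with $F(b)=1/d$. Then $\Psi_d(c/n)\ge a\sqrt{d/F(a)}$, and Theorem 3.1 applies.

Suppose that the integral diverges, and fix $a_0\in(0,1)$. For feasible pairs with $a\ge a_0$, divergence bounds $b$ away from zero uniformly in $d$, so these pairs contribute $O(1)$ to $\Psi_d$. Pairs with $a\le a_0$ contribute at most $a_0\sqrt{d/F(a_0)}$. Divergence and regularity force $a_0^2/F(a_0)\to0$ as $a_0\to0$. Thus $\Psi_d(\eta)=o(\sqrt d)$ for each fixed $\eta$, and Theorem 2.2 applies. ∎

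**Corollary 4.2 (Stretched-exponential decay).** *Let $\gamma>0$, $\varepsilon=1$, and $\delta=c/n$. Consider all diagonal covariances whose $j$-th largest standard deviation is at most $\exp(1-j^\gamma)$ for every $j$. If $\gamma\ge1/2$, then for $n\ge C$ the optimal error is $O(1/\sqrt n)$ in every dimension. If $\gamma<1/2$, then it is $\Omega(\sqrt d)$ for every fixed $n$.*

*Proof.* If $\gamma\ge1/2$, then $F_*(e^{1-j^\gamma})=O(1/(j\log^2j))$ for $j\ge2$, which is summable. The class is therefore contained in $\mathcal C(cF_*,d)$, and Theorem 4.1(1) applies.

If $\gamma<1/2$, let $F(\sigma)=(1+2\gamma\log(1/\sigma))^{-1/\gamma}$ for $\sigma\le1$, and $F(\sigma)=1$ otherwise. This function is regular, and its integral in Theorem 4.1(3) converges. In $\mathcal C(F,d)$, the $j$-th largest standard deviation $\sigma$ satisfies $jF(\sigma)\le1$, which implies $\sigma\le\exp(1-j^\gamma)$. The class therefore contains $\mathcal C(F,d)$. ∎

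**The entries of Table 2.** For the first two rows, let $Q(a)=\int_0^a\sqrt{F(u)}\,du/u$. This has order $(\log\frac1a)^{1-q/2}$ in the first row and $(\log\log\frac1a)^{1-q/2}$ in the second. Taking $a=d^{-1/4}$ and $b$ with $F(b)=1/d$ shows that $\Psi_d(Q(d^{-1/4}))\ge d^{1/4}$.

Conversely, $\Psi_d(Q(1/d)/2)=O(1)$. Indeed, pairs with $a\le1/d$ contribute at most $1$. Every other feasible pair has $Q(b)\ge Q(a)/2$, so $1/F(b)$ is at most polylogarithmic in $e/a$. Theorems 2.2 and 3.1 thus give sample complexity $\tilde\Theta(1/Q(1/d))$.

For the third row, take $a=d^{-1/10}$ and $b=e^{-1/a}$. For large $d$, this pair has $F(b)\ge1/d$, integral $O(1/\log^*d)$, and value $\Omega(\log d)$ in (2). Conversely, considering $\sigma\ge e^{-d}$ and $\sigma<e^{-d}$ separately shows that $F_d=\Omega(F_*/(\log^*d)^2)$. When $\eta$ is a small multiple of $1/\log^*d$, Lemma B.1(4) therefore applies to every feasible pair, and the value of the pair is at most $CF_*(b)^2/F(b)=O(1)$.

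The last row is Theorem 4.1(1).

## A Privacy Tools

**Lemma A.1 (Trace estimation).** *If $m\ge C\log(1/\delta)/\varepsilon$, there is an $(\varepsilon,\delta)$-DP algorithm that, given $m$ samples from $\mathcal N(\mu,\Sigma)$, outputs $\hat t\in[\operatorname{tr}\Sigma,\,C\operatorname{tr}\Sigma]$ with probability at least $0.99$.*

This is standard; see [GLSUZ26a, Appendix B]. One averages $\|x_{2i}-x_{2i-1}\|_2^2/2$ over groups of constant size. By Chebyshev's inequality, each average is within a factor $2$ of $\operatorname{tr}\Sigma$ with probability at least $0.9$. One then applies the stable histogram of [KV18], with dyadic bins and the bin $\{0\}$.

Say that a random vector $\xi$ *hides shifts of norm $\Delta$* if $\xi$ and $\xi+w$ are $(\varepsilon/2,\delta)$-indistinguishable whenever $\|w\|_2\le\Delta$. The next lemma follows [TCKMS22, AL22]. We include a proof because we use it with non-Gaussian noise.

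**Lemma A.2 (Stable averaging).** *Let $m\ge C\log(1/\delta)/\varepsilon$ and $r\ge0$, and suppose that $\xi$ hides shifts of norm $28r/m$. There is an $(\varepsilon,\delta)$-DP algorithm on inputs $f_1,\dots,f_m\in\mathbb R^d$ with the following property. If all pairwise distances are at most $r$, then it outputs $\frac1m\sum_if_i+\xi$, except on an event of probability at most $0.01$ that is independent of $\xi$.*

*Proof.* Let $N_i$ be the number of inputs within distance $r$ of $f_i$. Put $w_i=\max\{0,2N_i/m-1\}$ and $W=\sum_iw_i$. If $W+\mathrm{Lap}(6/\varepsilon)\ge0.9m$ and $W>0$, output $\bar f+\xi$, where $\bar f=\sum_iw_if_i/W$. Otherwise fail. When all distances are at most $r$, every weight equals $1$, which gives the accuracy claim.

For privacy, use primes for a neighboring input. The weight of each unchanged point moves by at most $2/m$, so $|W-W'|\le3$ and the noisy test is $(\varepsilon/2,0)$-DP. If $W<m/2$, the test passes with probability at most $\delta$, and the privacy inequality follows.

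If $W\ge m/2$, then some unchanged point has weight greater than $2/m$, and so has positive weight in both inputs. Take it as the origin. Two points of positive weight in the same input have a common neighbor within distance $r$. Hence all points of positive weight, in either input, have norm at most $2r$. Therefore $\|\sum_iw_if_i-\sum_iw_i'f_i'\|_2\le8r$, and

$$\|\bar f-\bar f'\|_2\le\frac{8r+|W-W'|\,\|\bar f'\|_2}W\le\frac{28r}m .$$

The noise hides this shift. Composing with the test gives $(\varepsilon,\delta)$-DP. ∎

**Lemma A.3 (Bounded noise in any dimension).** *Let $p=4\lceil\log(4/\delta)\rceil$, and let $\xi_1,\dots,\xi_d$ be independent with density proportional to $(1-x^2)^p$ on $[-1,1]$. Then $\xi$ hides shifts of norm $c\varepsilon/\log^{3/2}(1/\delta)$.*

*Proof.* Fix a shift $w$ of at most this norm, and let $u_j=|w_j|/(1-\xi_j^2)$. The integrals $I_q=\int_{-1}^1(1-x^2)^q\,dx$ satisfy $I_{q-1}=(1+\frac1{2q})I_q$. Thus

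$$\mathbb E(1-\xi_j^2)^{-p/2}=I_{p/2}/I_p\le\sqrt e<2 .$$

By Minkowski's inequality, $\mathbb E(\sum_ju_j^2)^{p/4}\le2\|w\|_2^{p/2}$. By Markov's inequality, $\sum_ju_j^2\le e\|w\|_2^2$ except with probability at most $2e^{-p/4}\le\delta/2$. This event depends only on the magnitudes $|\xi_j|$.

On this event, the numbers $y_j=(2\xi_jw_j-w_j^2)/(1-\xi_j^2)$ satisfy $|y_j|\le3u_j\le1/2$. Since $1-(\xi_j-w_j)^2=(1-\xi_j^2)(1+y_j)$, the shifted density is positive at $\xi$. Using $-\log(1+y)\le-y+y^2$, the log-ratio of the two densities at $\xi$ is

$$-p\sum_j\log(1+y_j)\le-2p\sum_j\frac{\xi_jw_j}{1-\xi_j^2}+10p\sum_ju_j^2 .$$

Given the magnitudes, the signs of the $\xi_j$ are independent and uniform. By Hoeffding's inequality, the first term on the right is at most $2p\,(2\log(2/\delta)\sum_ju_j^2)^{1/2}$, except with probability at most $\delta/2$.

The log-ratio is thus at most $Cp^{3/2}\|w\|_2\le\varepsilon/2$ with probability at least $1-\delta$. This gives one direction of indistinguishability. Replacing $w$ by $-w$ gives the other. ∎

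## B The Iterated Logarithm

Define $\operatorname{slog}(x)=\int_1^x\frac{dy}{y\,\Pi(y)}$. Substituting $y=1/u$ gives

$$\int_b^a\sqrt{F_*(u)}\,\frac{du}u=\operatorname{slog}(1/b)-\operatorname{slog}(1/a).$$

**Lemma B.1.**

1. *$F_*$ is regular, and $\sigma^2\le F_*(\sigma)\le1$ for $\sigma\le1$.*
2. *$F_*(K\sigma)\le(1+\log K)^4F_*(\sigma)$ for all $K\ge1$ and $\sigma>0$.*
3. *$\operatorname{slog}(e^x)=1+\operatorname{slog}(x)$ for $x\ge1$. In particular, $\operatorname{slog}(x)=\log^*x+O(1)\to\infty$ as $x\to\infty$.*
4. *If $0<b\le a\le1$ and $\int_b^a\sqrt{F_*(u)}\,du/u\le1/2$, then $a\le CF_*(b)^2\le CF_*(b)$.*

*Proof.* (1) The function $\Pi$ is continuous, nondecreasing, and piecewise smooth. Let $\chi(x)=x\Pi'(x)/\Pi(x)$. Then $\chi=0$ below $e$, and $\chi(x)=(1+\chi(\log x))/\log x$ above $e$. This gives $\chi\le1$ on $(e,e^e)$ and, by induction, $\chi\le2/e$ beyond $e^e$. Hence $\Pi(x)/x$ is nonincreasing. So $F_*$ is regular, and $1\le\Pi(x)\le x$ for $x\ge1$.

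(2) For $x\ge e$, we have $\log(Kx)\le(1+\log K)\log x$. Since $\Pi(y)$ is nondecreasing and $\Pi(y)/y$ is nonincreasing,

$$\Pi(Kx)=\log(Kx)\,\Pi(\log(Kx))\le(1+\log K)^2\,\Pi(x).$$

For $x<e$, the same bound follows from $\Pi(Kx)\le\Pi(Ke)$. Now take $x=1/(K\sigma)$.

(3) We have $\operatorname{slog}(e)=1$. Substituting $u=\log y$ in the integral from $e$ to $e^x$ gives $\operatorname{slog}(x)$.

(4) Let $y=\log(1/b)$. If $y$ is below a fixed constant, the claim holds by the choice of $C$. Otherwise, (3) gives $\operatorname{slog}(1/a)\ge\operatorname{slog}(y)+1/2$, while

$$\operatorname{slog}(y^8)-\operatorname{slog}(y)\le\frac{7\log y}{\Pi(y)}=\frac7{\Pi(\log y)}\le\frac12 .$$

Hence $a\le y^{-8}$. Finally, $\Pi(1/b)=y\,\Pi(y)\le y^2$, so $F_*(b)^2\ge y^{-8}$. ∎
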